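# Completing ultrametric matrices from selective entries: a short proof by the maximum principle

Claude

*Autonomous unpublished manuscript*

***Abstract*—Singh, Krishnamurthy, Balakrishnan and Xu showed that a balanced $n\times n$ ultrametric matrix can be completed from $O(n\log^2 n)$ adaptively chosen noisy entries. Their argument rests on earlier analyses of active clustering and of entrywise eigenvector perturbation. We give a short, self-contained proof for the same algorithms at any constant signal-to-noise ratio. The spectral step needs no entrywise approximation of the eigenvector. It is enough to examine one extreme coordinate on each side of a split, where all finer levels of the hierarchy contribute with a favorable sign.**

## I. Introduction

Similarities generated by a tree, such as those between related species or between hosts in a network, form ultrametric matrices. These matrices can have full rank, which puts them outside the theory of low-rank completion. Singh et al. [1] nevertheless complete them from $O(n\log^2 n)$ noisy entries. They learn the tree by recursive spectral clustering of small samples, and then average the observations in each region where the matrix is constant.

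The difficult step is to show that a noisy Laplacian eigenvector splits a sample without any mistake. For this, [1] quotes Krishnamurthy et al. [2], who in turn use Balakrishnan et al. [3]. That analysis studies the noiseless spectrum, proves an $\ell_2$ perturbation bound, and converts it to an $\ell_\infty$ bound.

Later analyses of the same eigenvector use leave-one-out arguments [4], [5] or $\ell_{2\to\infty}$ perturbation of a larger eigenspace [6]. They also cover sparse random graphs, which we do not. Eriksson et al. [7] avoid eigenvectors through two rounds of voting, but their model requires the fraction of corrupted similarities to be small relative to the balance of the tree.

Our proof rests on one observation. Let $i$ be the coordinate where the eigenvector $v$ is smallest on one side of the true split. Every difference $v_i-v_j$ on that side is nonpositive. In row $i$ of the eigenvector equation, we may therefore replace all the weights within that side by their common lower bound. This removes the rest of the hierarchy and leaves a scalar inequality that forces $v_i>0$.

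This device is the classical discrete maximum principle, and the steps around it are also known. Passing from an $\ell_2$ bound to single coordinates is the strategy of [3]. Signs are read from the eigenvector equation in [4], [5]. Our $\ell_2$ estimate is a one-line Davis–Kahan argument that uses monotonicity of the Laplacian in its weights, as in [6]. The contribution here is to replace the entrywise perturbation analysis by the choice of an extreme coordinate.

Section II gives the model. Section III proves Theorem 1 of [1], its $O(n\log^2 n)$ form, and Corollary 1 of [1]. Section IV proves Theorem 3 of [1] and assembles the completion result. Section V discusses the scope of the argument. The alternative zero-fill algorithm of [1] plays no part in the main result and is not treated.

## II. Problem Setup

Consider a rooted tree with leaves $1,\dots,n$, where $n\ge3$ and every internal node has at least two children. Identify each node with its set of leaves $S$, called a *block*. The tree is balanced: every child of $S$ has size at least $\eta|S|$, for a constant $0<\eta\le1/2$.

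Each block carries a value $\beta_S\in(0,\beta^*]$, and the value of a child exceeds that of its parent by at least $\mathrm{gap}>0$. The ultrametric matrix has entries $M^*_{ij}=\beta_S$, where $S$ is the smallest block containing $i$ and $j$.

An oracle returns entries of $M=M^*+N$, where $N$ is symmetric with independent $\mathcal N(0,\sigma^2)$ entries on and above the diagonal. Each unordered pair thus supplies one observation. An oracle that draws fresh noise at each query reduces to this one by keeping the first answer for each pair. We put $\mathrm{SNR}=\mathrm{gap}/\sigma$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

Fix an integer $2\le s\le n$. A block is *large* if its size is at least $s$. It is *terminal* if it is not large but its parent is. *Recovering the tree to resolution $s$* means finding all large and terminal blocks. For a large block $S$, let $R_S$ be the set of pairs $(i,j)$ with $i$ and $j$ in different children of $S$. Then $M^*=\beta_S$ on $R_S$.

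The tree has fewer than $2n$ blocks, and fewer than $n$ of them are large. A block at depth $d$ has size at most $(1-\eta)^dn\le e^{-\eta d}n$, so no leaf is deeper than $\eta^{-1}\log n$. Counting the large ancestors of each leaf gives

$$\sum_{S\text{ large}}|S|\le\eta^{-1}n\log n. \tag{1}$$

### A. Laplacians and tail bounds

The Laplacian $L_W$ of a symmetric matrix $W$ satisfies

$$(L_Wx)_i=\sum_jW_{ij}(x_i-x_j),\qquad x^\top L_Wx=\sum_{i<j}W_{ij}(x_i-x_j)^2.$$

It is symmetric and annihilates the all-ones vector $\mathbf 1$. A *Fiedler vector* of $W$ is a unit eigenvector for the smallest eigenvalue of $L_W$ on $\mathbf 1^\perp$.

We use three standard facts.

**(F1)** If $Z\sim\mathcal N(0,\tau^2)$, then $\Pr(|Z|>x)\le e^{-x^2/(2\tau^2)}$ for $x\ge 0$.

**(F2)** Draw $s$ items without replacement from a set in which a fraction $p$ is marked. For $\delta>0$, the probability of drawing at most $(p-\delta)s$ marked items is at most $e^{-2\delta^2s}$ [8].

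**(F3)** A fixed $s\times s$ principal submatrix $N'$ of $N$ satisfies $\Pr(\|N'\|>8\sigma\sqrt s)\le e^{-s}$.

For (F3), take a $1/4$-net of the unit sphere with at most $9^s$ points, so that $\|N'\|\le2\max_x|x^\top N'x|$ over the net [9, Lemmas 5.2 and 5.4]. Each $x^\top N'x$ is a centered Gaussian of variance at most $2\sigma^2$. By (F1), the probability is at most $9^se^{-4s}\le e^{-s}$.

## III. Recovery of the tree

We analyze the active spectral clustering algorithm of [1], [2]. The pseudocode in [1] abbreviates the rounding and stopping rules. Following [2], we round by sign and assign the remaining indices by their averages over the sample. The recursion stops when a sample of size $s$ can no longer be drawn.

> **Algorithm 1: ASC$(S,s)$**
>
> 1. If $|S|<s$, stop.
> 2. Draw a uniformly random $O\subseteq S$ of size $s$, and query $M$ on $O\times S$.
> 3. Compute a Fiedler vector $v$ of $M_{O\times O}$. Split $O$ into $\{j:v_j\ge0\}$ and $\{j:v_j<0\}$.
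> 4. Assign each $i\in S\setminus O$ to the part $C$ of $O$ with the larger average $|C|^{-1}\sum_{j\in C}M_{ij}$.
> 5. Output the two resulting subsets of $S$ and recurse on each.

**Theorem 1.** *Suppose the tree is binary. There is a constant $c_0=c_0(\mathrm{SNR},\eta)$ such that, if $s\ge c_0\log n$, then with probability greater than $1-1/n$, ASC$(\{1,\dots,n\},s)$ recovers the tree to resolution $s$ using at most $\eta^{-1}ns\log n$ queries.*

Every $s\ge\log^2n$ qualifies once $n\ge e^{c_0}$, which gives Theorem 1 of [1]. The choice $s=\lceil c_0\log n\rceil$ gives resolution $O(\log n)$ from $O(n\log^2n)$ queries.

The spectral step is handled by a deterministic lemma.

**Lemma 1.** *Let $O$ be the disjoint union of sets $A$ and $B$, each of size at least $k>0$. Let $P$ and $N$ be symmetric matrices indexed by $O$, with $P_{ij}=\beta$ between $A$ and $B$, and $P_{ij}\ge\beta+1$ within $A$ and within $B$. Suppose that $\|N\|\le r$ and that $|\sum_{j\in C}N_{ij}|\le t$ for all $i\in O$ and $C\in\{A,B\}$, where*

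$$r\le t\le k/12,\qquad rt\le k^{3/2}/15. \tag{2}$$

*Then every Fiedler vector $v$ of $P+N$ is positive on one of $A,B$ and negative on the other.*

*Proof:* Subtracting $\beta$ from every entry changes the Laplacian on $\mathbf 1^\perp$ by a multiple of the identity, so assume $\beta=0$. The row sums $d_i=\sum_jN_{ij}$ satisfy $|d_i|\le2t$, and hence $\|L_N\|\le2t+r\le3t$.

The vector $h=\mathbf 1_A/|A|-\mathbf 1_B/|B|$ satisfies $h\perp\mathbf 1$ and $L_Ph=0$. Its Rayleigh quotient shows that the eigenvalue $\lambda$ of $v$ is at most $3t$.

Put $\mu=\sum_{j\in A}v_j=-\sum_{j\in B}v_j$, and choose the sign of $v$ so that $\mu\ge0$. The vector $w=v-\mu h$ sums to zero on both $A$ and $B$. In particular $w\perp h$, so $w^\top v=\|w\|^2\le1$.

*Step 1: the noise in each row is smaller than $\mu$.* For $C\in\{A,B\}$ we have $\sum_{i<j\text{ in }C}(w_i-w_j)^2=|C|\sum_{i\in C}w_i^2$. Therefore

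$$k\|w\|^2\le w^\top L_Pw=w^\top L_Pv=\lambda\|w\|^2-w^\top L_Nv\le6t\|w\|,$$

so $\|w\|\le6t/k\le1/2$. It follows that $3/4\le\|\mu h\|^2\le2\mu^2/k$, which gives $\mu\ge0.6\sqrt k$. By (2), every $i$ satisfies

$$|(Nv)_i|\le\mu|(Nh)_i|+r\|w\|\le\frac{2t\mu}{k}+\frac{6rt}{k}\le\frac\mu6+0.4\sqrt k<\mu. \tag{3}$$

*Step 2: the extreme coordinate.* Let $i$ minimize $v_i$ over $A$. For $j\in A$ we have $v_i-v_j\le0$ and $P_{ij}\ge1$, so

$$(L_Pv)_i=\sum_{j\in A}P_{ij}(v_i-v_j)\le|A|v_i-\mu.$$

Substitute this into the eigenvector equation $\lambda v_i=(L_Pv)_i+d_iv_i-(Nv)_i$. By (3),

$$(|A|+d_i-\lambda)\,v_i\ge\mu+(Nv)_i>0.$$

The factor in parentheses is at least $k-5t>0$. Hence $v_i>0$, and $v$ is positive on all of $A$. The same step applied to $-v$ and $B$ shows that $v$ is negative on $B$. ∎

*Proof of Theorem 1:* Rescaling $M$ does not affect the algorithm, so assume $\mathrm{gap}=1$ and $\sigma=1/\mathrm{SNR}$. Put $\bar\sigma=\max(1,\sigma)$ and

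$$\varepsilon=\frac{\eta^{3/2}}{400\bar\sigma},\qquad c_0=\Big(\frac{8\bar\sigma}{\varepsilon}\Big)^2,\qquad k=\frac{\eta s}2,\qquad t=\varepsilon s,\qquad r=8\sigma\sqrt s.$$

These values satisfy (2). Indeed, $s\ge c_0$ gives $r\le t$, and $\varepsilon\le\eta/24$ gives $t\le k/12$. Also $rt\le(\eta s)^{3/2}/50\le k^{3/2}/15$.

No set is the input to two calls. We may therefore draw the sample $O_S$ for every possible input $S$ in advance, independently of $N$. For a large block $S$ of the true tree, with children $S_1$ and $S_2$, put $A=O_S\cap S_1$ and $B=O_S\cap S_2$. Call $S$ *good* if:

- $|A|\ge k$ and $|B|\ge k$;
- $|\sum_{j\in C}N_{ij}|\le t$ for all $i\in S$ and $C\in\{A,B\}$;
- $\|N_{O_S\times O_S}\|\le r$.

These are at most $2n+3$ conditions. By (F2), (F1) and (F3) respectively, a single condition fails with probability at most $e^{-\eta^2s/2}$, $e^{-\varepsilon^2s/(2\sigma^2)}$ or $e^{-s}$. Each of these is at most $n^{-32}$. So all large blocks are good, except with probability at most $n(2n+3)n^{-32}<1/n$.

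Suppose ASC is called on a good block $S$. By Lemma 1, line 3 returns $A$ and $B$. For $i\in S\setminus O_S$, the average over its own side is at least $\beta_S+1-t/k$, and the average over the other side is at most $\beta_S+t/k$. Since $t/k\le1/12$, line 4 assigns $i$ correctly. The call thus outputs $S_1$ and $S_2$.

Induction from the root shows that the tree is recovered. Each large block costs at most $s|S|$ queries, and (1) bounds the total. ∎

**Corollary 1.** *Whenever ASC recovers the tree, it queries at least $\eta s|S|/2$ distinct unordered pairs in $R_S$, for every large block $S$.*

*Proof:* One child of $S$ contains at least $s/2$ sampled indices. Each of them is queried against the whole of the other child, which has size at least $\eta|S|$. ∎

For $s\ge\log^2n$, this exceeds the count $\frac{\eta^2}{2}|S|\log^2n$ in Corollary 1 of [1], with no additional probability of failure.

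## IV. Recovery of the entries

The sets $R_S$ for large $S$, together with the squares $T\times T$ for terminal $T$, partition the matrix into fewer than $2n$ *regions*. The reconstruction method of [1] averages within each region.

> **Algorithm 2: RM**
>
> Given the tree to resolution $s$ and a set $\Omega$ of observed unordered pairs, set $\widehat M$ on each region equal to the average of the observations in that region. Use $0$ if there are none.

The next theorem does not require a binary tree.

**Theorem 2.** *Suppose RM is given the tree to resolution $s$. Suppose also that $\Omega$ is independent of $N$ and contains at least $q|S|$ pairs of $R_S$ for every large $S$, where $q>0$. Then, with probability greater than $1-2/n$,*

$$|\widehat M_{ij}-M^*_{ij}|\le2\sigma\sqrt{\frac{\log n}{q|S|}}\quad\text{for all large }S\text{ and }(i,j)\in R_S, \tag{4}$$

$$\|\widehat M-M^*\|_F^2\le\frac{4\sigma^2n\log^2n}{\eta q}+ns\big(\beta^*+2\sigma\sqrt{\log n}\big)^2. \tag{5}$$

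*Proof:* Condition on $\Omega$. In a region with $m\ge1$ observations, (F1) shows that the average noise exceeds $2\sigma\sqrt{(\log n)/m}$ in absolute value with probability at most $n^{-2}$. With probability greater than $1-2/n$, this happens in no region. Since $M^*$ is constant on $R_S$, we obtain (4).

Each $R_S$ has at most $|S|^2$ entries, so it contributes at most $4\sigma^2|S|(\log n)/q$ to the squared error. Summing with (1) gives the first term of (5).

The terminal blocks are disjoint and smaller than $s$, so their squares contain at most $ns$ entries. On each square, the true entries and their noiseless average lie in $[0,\beta^*]$. Each error there is at most $\beta^*+2\sigma\sqrt{\log n}$, which gives the second term. ∎

Theorem 3 of [1] is the case $q=c\log^2n$ with $n>e^{5\sigma^2/c}$. There, (4) is at most $1/\sqrt{|S|}\le1/\sqrt s$. A smallest large block $S$ has a terminal child, so $q\le|S|<s/\eta$, and thus $\log^2n=O(s)$. Hence (5) is

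$$O\big(ns(\beta^{*2}+\sigma^2\log n)\big)=O(\beta^{*2}ns^2).$$

The last step needs only $\sigma^2=O(\beta^{*2}\log n)$. This holds at constant SNR, because $\mathrm{gap}\le\beta^*$. Since $\sigma^2<c\log n$, it also holds whenever $\beta^*$ is bounded below, the convention under which [1] absorbs an $O(n)$ term.

**Remark:** The entrywise bound in [1] is printed for all $(i,j)\in S\times S$. Its proof establishes it on $R_S$, and this is the necessary reading. Otherwise, taking $S$ to be the root would assert accuracy $1/\sqrt n$ even inside the unresolved blocks.

It remains to combine the two algorithms. This needs a brief argument, because the pairs that ASC queries depend on the noise.

**Theorem 3 (completion).** *Suppose the tree is binary, SNR and $\eta$ are constant, and $s\ge c_0\log n$. With probability greater than $1-3/n$, ASC followed by RM uses at most $\eta^{-1}ns\log n$ queries, recovers the tree to resolution $s$, and satisfies*

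$$|\widehat M_{ij}-M^*_{ij}|\le\sigma\sqrt{\frac{8\log n}{\eta s|S|}}\quad\text{for all large }S\text{ and }(i,j)\in R_S,$$

$$\|\widehat M-M^*\|_F^2=O(\beta^{*2}ns\log n)=O(\beta^{*2}ns^2).$$

*Proof:* Draw the samples $O_S$ in advance, as before. Let $\Omega^\circ$ consist of the pairs in $O_S\times S$, over all large blocks $S$ of the true tree. This set is independent of $N$. By the count in the proof of Corollary 1, Theorem 2 applies to it with $q=\eta s/2$.

On the event of Theorem 1, ASC outputs the true tree and queries exactly $\Omega^\circ$. That event and the event of Theorem 2 hold together with probability greater than $1-3/n$. Substitute $q=\eta s/2$ into (4) and (5), and use $\sigma\le\beta^*/\mathrm{SNR}$ and $s\ge c_0\log n$. ∎

With $s=\lceil c_0\log n\rceil$, the matrix is completed from $O(n\log^2n)$ entries, with squared Frobenius error $O(\beta^{*2}n\log^2n)$. If SNR and $\eta$ are unknown, the choice $s=\lceil\log^2n\rceil$ works for all $n\ge e^{c_0}$. It uses $O(n\log^3n)$ entries and has squared error $O(\beta^{*2}n\log^3n)$, compared with the bound $O(\beta^{*2}n\log^4n)$ in [1]. In either case, the error on $R_S$ is at most $1/\sqrt{|S|}$ once $s\ge8\sigma^2\eta^{-1}\log n$.

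## V. Discussion

The proof consists of one quadratic-form inequality, one row of the eigenvector equation for each side of a split, and union bounds over (F1)–(F3). It needs neither the Haar eigenbasis of $M^*$ nor an $\ell_\infty$ perturbation theorem. A single family of row-sum bounds controls the noisy degrees, the vector $Nh$, and the assignment of unsampled indices.

Lemma 1 puts no upper bound on the similarities within a side. This matters for the statement in [1], where the threshold on $n$ depends only on SNR and $\eta$. A binary tree with $n$ leaves has $\beta^*\ge\mathrm{gap}\cdot\log_2n$, so the ratio $\beta^*/\mathrm{gap}$ cannot be treated as a constant. With the maximum principle, this ratio never enters the analysis of the tree.

The argument has two limitations. First, the constant $c_0=3200^2\,\eta^{-3}\max(1,\mathrm{SNR}^{-4})$ was chosen for ease of checking and is not optimized. Second, the identity $L_Ph=0$ requires similarities to be constant across a split. This holds for every ultrametric matrix, but not for the more general hierarchical block matrices of [2], [3].
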